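\documentclass[leqno]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pair}[1]{\langle #1\rangle}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}
\begin{frontmatter}
\title{A direct method of nearly cubic arithmetic cost for the delay Lyapunov equation with commensurate delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The delay Lyapunov equation takes the place of the Lyapunov equation for a time-delay system $\dot x(t)=\sum_{i=0}^m A_ix(t-i\tau)$ with $n\times n$ coefficients. The standard exact method needs $O(m^3n^6)$ operations, and no counterpart of the cubic Bartels--Stewart algorithm has been available. We give a deterministic algorithm that evaluates the solution exactly. It uses $O(m^2n^3)$ arithmetic operations up to logarithmic factors, the zeros of one polynomial of degree $mn^2$, and $O(mn^2)$ scalar square roots and exponentials. It applies whenever the equation is uniquely solvable and needs only ordinary matrix multiplication. The bound does not depend on $\tau$ or on the norms of the coefficients. We also prove that the large polynomial cannot be avoided. For one delay and $n\ge5$, no finite formula built from arithmetic, exponentials, logarithms and eigenvalues of matrices of order less than $n^2$ gives the solution on an open set of systems. All results concern exact arithmetic, and no claim is made about rounding errors.
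\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Let $A_0,\dots,A_m\in\RR^{n\times n}$, $m\ge1$ and $\tau>0$, and consider the system with commensurate delays
\begin{equation}\label{eq:tds}
\dot x(t)=\sum_{i=0}^mA_ix(t-i\tau).
\end{equation}
For a symmetric matrix $W\in\RR^{n\times n}$, its delay Lyapunov equation asks for a continuous function $U:[-m\tau,m\tau]\to\RR^{n\times n}$ with
\begin{subequations}\label{eq:dlyap}
\begin{align}
U'(t)&=\sum_{i=0}^mU(t-i\tau)A_i,\qquad t>0,\\
U(-t)&=U(t)^T,\\
-W&=\sum_{i=0}^m\bigl(U(-i\tau)A_i+A_i^TU(i\tau)\bigr).
\end{align}
\end{subequations}
There is a unique solution for every $W$ if and only if the \emph{Lyapunov condition} holds, that is, no $s$ exists for which both $s$ and $-s$ are characteristic roots of \eqref{eq:tds} \cite{Kha13}. Every exponentially stable system satisfies this condition. The solution determines Lyapunov--Krasovskii functionals and stability tests \cite{Kha13,MEG22}, the $\mathcal H_2$-norm \cite{JVM11}, and the Gramians used for model reduction in \cite{JDM13}.

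Our subject is the cost of solving \eqref{eq:dlyap}. The exact method of \cite{GK04,Pli05,KP06} rewrites the problem as an ordinary boundary-value problem. It then computes a matrix exponential and solves a linear system, both of order $2mn^2$. This takes $O(m^3n^6)$ operations, and it remains the exact procedure in current use \cite[Section~6.1]{Ale26}. Larger problems are solved approximately. Jarlebring and Poloni \cite{JP19} apply a Krylov method with a T-Sylvester preconditioner to the case $m=1$. They prove that the preconditioner is good for small $\|A_1\|$, and they report that it can be poor when $A_0$ has eigenvalues far to the left. Spectral discretization of degree $k$ leads to a standard Lyapunov equation and a cost of $O(k^3n^3)$, where $k$ depends on the system and on the accuracy \cite{VMJ11,PM24}. Low-rank methods for large systems are developed in \cite{MZ19,Rei26}.

Without delay, the Bartels--Stewart algorithm \cite{BS72} solves every nonsingular Lyapunov equation with one eigenvalue computation of order $n$ and $O(n^3)$ further operations. The lack of such an algorithm for \eqref{eq:dlyap} is pointed out in \cite{JP19}, and the loss of the Schur reduction is named as a main obstacle in \cite{MZ19}. Two questions arise. Can \eqref{eq:dlyap} be solved directly at about cubic cost? Can it be reduced to eigenvalue problems of order $O(n)$? In exact arithmetic, we answer the first question positively and the second negatively.

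\begin{itemize}
\item Under the Lyapunov condition, any value $U(t)$ can be computed exactly from the zeros of one polynomial of degree $mn^2$, with $O(mn^2)$ scalar square roots and exponentials and $\Ot(m^2n^3)$ arithmetic operations (Theorem~\ref{thm:main}). No stability, smallness or genericity is assumed. If the exponential is approximated by scaling and squaring, no zeros are needed (Corollary~\ref{cor:rational}).
\item For $m=1$, $n\ge5$ and $W=I$, the matrix $U(0)$ is not given on any open set of systems by a finite formula made of arithmetic, exponentials, logarithms and eigenvalue problems of order less than $n^2$ (Theorem~\ref{thm:lower}). For one delay, the degree $n^2$ in the first result is therefore optimal.
\end{itemize}

In Section~\ref{sec:reform} we express the solution through one scalar Sylvester matrix and one B\'ezout identity. Section~\ref{sec:algorithm} shows how to evaluate this expression at the stated cost, and Section~\ref{sec:lower} contains the impossibility result. Two longer lemmas are proved in the appendix.

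Several ingredients have predecessors. Walton and Marshall evaluated quadratic costs of scalar transfer functions with delay by residues at the zeros of a polynomial \cite{WM84}; see \cite{GL87,MGKW92} for commensurate delays. Expansions of adjugate matrices were used for the delay-free equation by Hanzon and Peeters \cite{HP96}. The relation between the Kronecker matrix of order $2mn^2$ and a pair of determinantal equations is familiar from the computation of critical delays \cite{Lou01,JH09}. Our operation count uses the derivative theorem of Baur and Strassen \cite{BS83} and an adaptation of Villard's recent division-free algorithm for the characteristic polynomial \cite{Vil26}. The contributions of this paper are a matrix solution formula that covers all degenerate cases, its evaluation at nearly cubic cost, and the lower bound.

We count arithmetic operations and comparisons at unit cost, and $\Ot$ hides powers of the logarithm of the problem size. Matrices are multiplied by the ordinary algorithm. The spectral norm is $\|\cdot\|$, the adjugate is $\adj$, and $\gamma$ is any upper bound for $\sum_i\|A_i\|$. For a meromorphic function of $s$ with finitely many poles, $\Res$ denotes the sum of its residues in $\CC$. For a rational function this is the coefficient of $s^{-1}$ in the expansion at infinity. If $E$ is entire and $r$ is a polynomial, then $E\bmod r$ is the polynomial of degree less than $\deg r$ that interpolates $E$ at the zeros of $r$, with multiplicities. The entire functions $E$ and $\chi$ below are real on the real axis.

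\section{Reformulation as a scalar problem}\label{sec:reform}

\subsection{The boundary-value problem}
Let $\cA$ be the linear operator on tuples $Y=(Y_{-m},\dots,Y_{m-1})$ of $n\times n$ matrices given by
\begin{equation}\label{eq:A}
(\cA Y)_j=\begin{cases}
\phantom{-}\sum_{i=0}^mY_{j-i}A_i,&0\le j<m,\\[2pt]
-\sum_{i=0}^mA_i^TY_{j+i},&-m\le j<0.
\end{cases}
\end{equation}
The pieces $Y_j(t)=U(t+j\tau)$, $0\le t\le\tau$, of a solution of \eqref{eq:dlyap} satisfy $Y'(t)=\cA Y(t)$. To treat exact and approximate propagation together, we take an entire function $E$ and consider the linear system
\begin{subequations}\label{eq:bvp}
\begin{align}
Y_{j+1}-(E(\cA)Y)_j&=0,\qquad -m\le j\le m-2,\label{eq:bvp.a}\\
(\cA Y)_0-(\cA E(\cA)Y)_{-1}&=-W.\label{eq:bvp.b}
\end{align}
\end{subequations}
For $E(s)=e^{\tau s}$ and $Y=Y(0)$, these equations express the continuity of $U$ and the algebraic condition in \eqref{eq:dlyap}. The standard exact method rests on the following result; see also \cite[Section~6.1]{Ale26}.

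\begin{theorem}[\cite{GK04,Kha13,Ali19}]\label{thm:known}
Let $E(s)=e^{\tau s}$. The system \eqref{eq:bvp} is nonsingular if and only if the Lyapunov condition holds. In that case its solution $Y$ gives the solution of \eqref{eq:dlyap} through
\[
U(t+j\tau)=(\exp(t\cA)Y)_j,\qquad 0\le t\le\tau,\quad -m\le j<m.
\]
\end{theorem}

\subsection{A scalar Sylvester matrix}
We let the variable $s$ stand for differentiation and $z$ for the shift $j\mapsto j+1$. Put $\nu=mn$ and
\begin{align*}
F(s,z)&=sI-\sum_{i=0}^mA_iz^{-i},& f&=\det F,& P&=z^\nu f,\\
G(s,z)&=sI+\sum_{i=0}^mA_i^Tz^{i},& g&=\det G,& Q&=g.
\end{align*}
Then $P$ and $Q$ are polynomials of degree at most $\nu$ in $z$, and
\begin{equation}\label{eq:sym}
g(s,z)=(-1)^nf(-s,1/z).
\end{equation}
For $|s|>\gamma$, the matrix $F$ is invertible on $1\le|z|\le\infty$ and $G$ is invertible on $|z|\le1$. Hence
\begin{equation}\label{eq:zeros}
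\begin{gathered}
\text{for $|s|>\gamma$, $P(s,\cdot)$ has degree $\nu$ and all its zeros in $|z|<1$,}\\
\text{and $Q(s,\cdot)$ has no zero in $|z|\le1$.}
\end{gathered}
\end{equation}

Let $\cV$ be the vector space over $\RR(s)$ with basis $z^{-\nu},\dots,z^{\nu-1}$. For a vector $y=(y_l)_{-\nu\le l<\nu}$ and $h=\sum_lc_lz^l\in\cV$, we write $\pair{y,h}=\sum_lc_ly_l$. We apply this pairing entrywise to matrices over $\cV$.

\begin{definition}
Let $h_j=z^jf$ for $0\le j<\nu$ and $h_j=z^jg$ for $-\nu\le j<0$. Let $S(s)$ be the matrix of order $2\nu$ whose row $j$ contains the coefficients of $h_j\in\cV$, and let $r(s)=\det S(s)$.
\end{definition}

Thus $S$ is a Sylvester matrix of $P$ and $Q$ with respect to $z$, and $(Sy)_j=\pair{y,h_j}$. Since $S(s)=s^nI+O(s^{n-1})$, the polynomial $r$ is always monic of degree $2\nu n=2mn^2$. In particular, the $h_j$ form a basis of $\cV$. Equivalently, every $h\in\cV$ has a unique representation
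\begin{equation}\label{eq:rep}
z^\nu h=\alpha P+\beta Q,\qquad \alpha,\beta\in\RR(s)[z],\quad\deg_z\alpha,\ \deg_z\beta<\nu .
\end{equation}
By \eqref{eq:zeros}, $r$ has no zero with $|s|>\gamma$. By \eqref{eq:sym}, reversing the order of the rows and columns of $S(-s)$ gives $(-1)^nS(s)$. Therefore
\begin{equation}\label{eq:rho}
r(s)=\rho(s^2)\quad\text{for a monic polynomial $\rho$ of degree $mn^2$.}
\end{equation}
For $\zeta\in\RR[s]$ we write $P_\zeta(s)=P(s,\zeta(s))$ and $Q_\zeta(s)=Q(s,\zeta(s))$.

\begin{lemma}\label{lem:coprime}
If $P(s_0,z_0)=Q(s_0,z_0)=0$, then $r(s_0)=0$ and $s_0$ is an eigenvalue of $\cA$. If \eqref{eq:bvp} is nonsingular and $\zeta=E\bmod r$, then $P_\zeta$ and $Q_\zeta$ are coprime.
\end{lemma}
\begin{proof}
At a common zero, the nonzero vector $(z_0^{l+\nu})_l$ lies in the kernel of $S(s_0)$, so $r(s_0)=0$. Choose nonzero vectors $u,v$ with
\[
u^T\Bigl(s_0z_0^mI-\sum_iz_0^{m-i}A_i\Bigr)=0,\qquad G(s_0,z_0)v=0,
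\]
and put $Y_j=z_0^{j+m}vu^T$. Then $Y\ne0$, also when $z_0=0$, and \eqref{eq:A} gives $\cA Y=s_0Y$.

Now let $s_0$ be a common zero of $P_\zeta$ and $Q_\zeta$, and apply the first part with $z_0=\zeta(s_0)$. Since $r(s_0)=0$, we have $z_0=E(s_0)$. Thus $E(\cA)Y=z_0Y$, while $Y_{j+1}=z_0Y_j$. So $Y$ solves \eqref{eq:bvp} with $W=0$, and the system is singular.
\end{proof}

\subsection{The solution formula}
The boundary conditions say, roughly, that the shift $z$ should act as multiplication by $\zeta$. We impose this on the basis $h_j$. Given $\zeta,\phi,\psi\in\RR[s]$, define
\begin{equation}\label{eq:y}
y=S^{-1}w,\qquad
w_j=\begin{cases}\phi\,\zeta^j,&0\le j<\nu,\\ \psi\,\zeta^{j+\nu},&-\nu\le j<0.\end{cases}
\end{equation}
The entries of $ry=\adj(S)w$ are polynomials. The next lemma computes the difference between the actions of $z$ and $\zeta$ on $y$.

\begin{lemma}\label{lem:shift}
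Let $h$ have coefficients in $\RR[s]$, and suppose that $h$ and $zh$ belong to $\cV$. Then
\[
\lambda(h):=\frac1{2\pi\ii}\oint_{|z|=1}\frac{h}{fg}\,dz,\qquad|s|>\gamma,
\]
is a rational function of $s$, and
\begin{equation}\label{eq:shift}
\pair{y,(z-\zeta)h}=(\phi Q_\zeta-\psi P_\zeta)\,\lambda(h).
\end{equation}
\end{lemma}
\begin{proof}
Represent $h$ as in \eqref{eq:rep}. The definition of $y$ gives
\begin{equation}\label{eq:eval}
\pair{y,h}=\phi\,\alpha(\zeta)+\psi\,\beta(\zeta).
\end{equation}
Let $c\in\RR(s)$ be the coefficient of $z^{\nu-1}$ in $\beta$ divided by the coefficient of $z^\nu$ in $P$. We have $h/(fg)=\alpha/Q+\beta/P$. By \eqref{eq:zeros}, the first term is holomorphic in the closed unit disk. The second is holomorphic outside the open disk and equals $cz^{-1}+O(z^{-2})$ at infinity. Hence $\lambda(h)=c$.

Put $\hat\alpha=z\alpha+cQ$ and $\hat\beta=z\beta-cP$. Then $z^{\nu+1}h=\hat\alpha P+\hat\beta Q$ and $\deg_z\hat\beta<\nu$. Since $z^{\nu+1}h$ has degree less than $2\nu$, also $\deg_z\hat\alpha<\nu$. This is therefore the representation \eqref{eq:rep} of $zh$. Applying \eqref{eq:eval} to $zh$ and to $h$ yields
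\[
\pair{y,(z-\zeta)h}
=\phi\bigl(\hat\alpha(\zeta)-\zeta\alpha(\zeta)\bigr)+\psi\bigl(\hat\beta(\zeta)-\zeta\beta(\zeta)\bigr)
=c\,(\phi Q_\zeta-\psi P_\zeta).\qedhere
\]
\end{proof}

To pass from scalars to matrices, we use
\[
B(s,z)=\adj(G)\,W\adj(F).
\]
Its degree in $s$ is at most $2n-2$, and its powers of $z$ lie between $-(\nu-m)$ and $\nu-m$. So the entries of $z^jB$ belong to $\cV$ for $-m\le j<m$.

\begin{theorem}[Solution formula]\label{thm:formula}
Suppose that \eqref{eq:bvp} is nonsingular, and let $Y$ be its solution. Let $\zeta=E\bmod r$. Choose $\phi,\psi\in\RR[s]$ with
\begin{equation}\label{eq:bezout}
\phi Q_\zeta-\psi P_\zeta\equiv-1\pmod r,
\end{equation}
as Lemma~\ref{lem:coprime} allows, and define $y$ by \eqref{eq:y}. Then, for every entire function $\chi$,
\begin{equation}\label{eq:formula}
(\chi(\cA)Y)_j=\Res\bigl(\chi\,\pair{y,z^jB}\bigr),\qquad -m\le j<m.
\end{equation}
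The right-hand side does not change if $\chi$ and $w$ are reduced modulo $r$.
\end{theorem}
\begin{proof}
The last statement holds because $ry$ and $rS^{-1}$ are polynomial. Let $R$ be the tuple of rational matrices $R_j=\pair{y,z^jB}$, and put $X=\Res R$. We show that $X$ solves \eqref{eq:bvp}.

From \eqref{eq:A} we obtain
\[
(sR-\cA R)_j=\begin{cases}
\pair{y,z^jBF}=\pair{y,z^jf\adj G}\,W,&0\le j<m,\\[2pt]
\pair{y,z^jGB}=W\pair{y,z^jg\adj F},&-m\le j<0.
\end{cases}
\]
In the first case, $z^j\adj G$ contains only the powers $z^0,\dots,z^{\nu-1}$. In the second case, $z^j\adj F$ contains only $z^{-\nu},\dots,z^{-1}$. Each entry of $(sI-\cA)R$ is thus a combination, with polynomial coefficients, of the polynomials $\pair{y,h_l}=w_l$. The operator $\chi(s)I-\chi(\cA)$ is an entire operator function times $sI-\cA$. It follows that $(\chi(s)I-\chi(\cA))R$ is entire, and so
\begin{equation}\label{eq:calculus}
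\Res(\chi R)=\chi(\cA)X\qquad\text{for every entire }\chi .
\end{equation}

Next let $h$ be as in Lemma~\ref{lem:shift}. By coprimality there is a pair of polynomials for which \eqref{eq:bezout} holds with equality. Applying \eqref{eq:shift} to that pair shows that $r\lambda(h)$ is a polynomial. Applying it to the given pair then shows that $\pair{y,(z-\zeta)h}+\lambda(h)$ is a polynomial. For $-m\le j\le m-2$ we may take for $h$ the entries of $z^jB$. Hence $R_{j+1}-ER_j$ differs by an entire function from
\[
-\lambda(z^jB)=-\frac1{2\pi\ii}\oint_{|z|=1}z^jG^{-1}WF^{-1}\,dz
=-\delta_{j,-1}\frac{W}{s^2}+O(s^{-3}),\qquad s\to\infty.
\]
Consequently,
\[
\Res(R_{j+1}-ER_j)=0,\qquad \Res\bigl(s(R_0-ER_{-1})\bigr)=-W.
\]
By \eqref{eq:calculus}, these are the equations \eqref{eq:bvp.a} and \eqref{eq:bvp.b} for $X$. Thus $X=Y$, and \eqref{eq:calculus} becomes \eqref{eq:formula}.
\end{proof}

The formula has a familiar form when $A_m$ is invertible and the zeros $s_k$ of $r$ are simple. The kernel of $S(s_k)$ is then spanned by $(z_k^l)_l$, where $z_k\ne0$ is the common zero of $P(s_k,\cdot)$ and $Q(s_k,\cdot)$. The residue of $y$ at $s_k$ lies in this kernel, and \eqref{eq:shift} with $h=z^{-1}$ determines it. For $E(s)=e^{\tau s}$ we get
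\[
U(t)=\sum_{k=1}^{2mn^2}\frac{c_k\,e^{ts_k}}{z_k-e^{\tau s_k}}\,B(s_k,z_k),\qquad0\le t\le\tau,
\]
with scalars $c_k$ that do not depend on $\tau$. This is a matrix counterpart of the residue formula in \cite{WM84}. Theorem~\ref{thm:formula} itself needs neither of the two extra assumptions.

\section{Algorithm}\label{sec:algorithm}
Theorem~\ref{thm:formula} leads to the following procedure for computing $\chi(\cA)Y$.
\begin{enumerate}
\item Compute the coefficients of $f$, and obtain those of $g$ from \eqref{eq:sym}.\label{step:f}
\item Compute $r$.\label{step:r}
\item Compute $\zeta=E\bmod r$ and $\chi\bmod r$.\label{step:exp}
\item Solve \eqref{eq:bezout}, form $w\bmod r$, and compute the polynomial vector $ry$.\label{step:y}
\item Compute $\mu_{k,l}=\Res(s^k\chi y_l)$ for $0\le k\le2n-2$ and $-\nu\le l<\nu$.\label{step:mu}
\item Let $\Lambda$ be the linear functional that maps $s^kz^l$ to $\mu_{k,l}$ in this range and all other monomials to zero. Return $\Lambda(z^jB)$ for $-m\le j<m$.\label{step:B}
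\end{enumerate}
Only Step~\ref{step:exp} can involve nonrational operations. We first treat the scalar Steps~\ref{step:r}, \ref{step:y} and~\ref{step:mu}, and then the matrix Steps~\ref{step:f} and~\ref{step:B}.

\subsection{The scalar steps}
For univariate polynomials of degree at most $d$, the following tasks take $\Ot(d)$ operations \cite[Chapters~8--11]{GG13}: multiplication, division with remainder, evaluation and interpolation at $d+1$ points, Chinese remaindering, and the computation of resultants and B\'ezout coefficients. We also use the transposition principle \cite[Chapter~13]{BCS97}. It converts a program of $L$ additions and scalar multiplications that applies a matrix of order $d$ into a program of length $O(L+d)$ that applies its transpose.

\begin{lemma}\label{lem:scalar}
Steps~\ref{step:r}, \ref{step:y} and~\ref{step:mu} take $\Ot(\nu^2n)=\Ot(m^2n^3)$ operations.
\end{lemma}
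\begin{proof}
Fix $4\nu n$ distinct real sample points $\sigma>\gamma$. Evaluating the $2\nu+2$ coefficients of $P$ and $Q$ at all of them costs $\Ot(\nu^2n)$. By \eqref{eq:zeros}, the polynomials $P(\sigma,\cdot)$ and $Q(\sigma,\cdot)$ are coprime, and the first has degree $\nu$. The number $r(\sigma)$ is their resultant, up to a known sign and a known power of the leading coefficient of $P(\sigma,\cdot)$. It costs $\Ot(\nu)$ at each point, and interpolation gives $r$.

The polynomials $P_\zeta$ and $Q_\zeta$ have degree $O(\nu^2n)$. They are obtained in $\Ot(\nu^2n)$ operations by splitting $P$ and $Q$ recursively into low and high powers of $z$. One extended gcd computation gives $\phi$ and $\psi$ at the same cost. After reducing these modulo $r$, we get $w\bmod r$ from fewer than $2\nu$ multiplications modulo $r$.

With this reduced $w$, the entries of $ry=\adj(S)w$ have degree less than $4\nu n$. It suffices to evaluate $w$ at the sample points, solve $S(\sigma)y(\sigma)=w(\sigma)$ at each of them, and interpolate. The matrix $S(\sigma)^T$ represents the map $(\alpha,\beta)\mapsto p=\alpha P+\beta Q$ at $s=\sigma$. Its inverse is
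\[
\beta=(Q^{-1}p)\bmod P,\qquad\alpha=(p-\beta Q)/P.
\]
After a precomputation of cost $\Ot(\nu)$, this is a linear program of length $\Ot(\nu)$ in the coefficients of $p$. By transposition, $S(\sigma)^{-1}$ can also be applied in $\Ot(\nu)$ operations. The total for Step~\ref{step:y} is $\Ot(\nu^2n)$.

Finally, $\mu_{k,l}$ is the coefficient of $s^{-k-1}$ in the expansion of $((\chi\,ry_l)\bmod r)/r$ at infinity. For each $l$, one modular product and one series division give all the required coefficients in $\Ot(\nu n)$ operations.
\end{proof}

\subsection{The matrix steps}
In general $B$ has of order $mn^4$ scalar coefficients, so we cannot afford to form it. We obtain the output of Step~\ref{step:B} as the gradient of one scalar function. The theorem of Baur and Strassen \cite{BS83} converts a straight-line program of length $L$ for a polynomial into a program of length $O(L)$ for all its first partial derivatives. The conversion is reverse-mode differentiation.

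\begin{lemma}\label{lem:matrix}
Steps~\ref{step:f} and~\ref{step:B} take $\Ot(mn^3)$ operations.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:charpoly} in the appendix, the characteristic polynomial of an $n\times n$ matrix polynomial of degree $d$ is computed by a division-free straight-line program of length $\Ot(dn^3)$. Applied to $\sum_iA_iz^{-i}$, this settles Step~\ref{step:f}.

For Step~\ref{step:B}, take matrices $V_{-m},\dots,V_{m-1}$ of indeterminates, put $V=\sum_jV_jz^j$, and consider
\[
D=\det\begin{bmatrix}G&W\\V^T&F\end{bmatrix}=g\,\det(F-V^TG^{-1}W).
\]
Expanding to first order in the $V_j$ gives
\[
D=fg-\sum_{j}\tr(V_j^T\,z^jB)+\text{terms of higher order}.
\]
Hence the gradient of $\Lambda(D)$ with respect to $V_j$, at $V=0$, is $-\Lambda(z^jB)$.

The block matrix has the form $sI-H(z)$, where $z^mH(z)$ is a matrix polynomial of order $2n$ and degree at most $2m$. Up to indexing, the coefficients of $D$ are those of the characteristic polynomial of $z^mH$. Lemma~\ref{lem:charpoly}, followed by one linear combination with the weights $\mu_{k,l}$, computes $\Lambda(D)$ by a program of length $\Ot(mn^3)$. This program has no divisions, so it and its derivative program are valid at $V=0$ for all data. One application of the Baur--Strassen theorem gives all $2m$ matrices.
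\end{proof}

\subsection{The total cost}
It remains to carry out Step~\ref{step:exp}. We first do so exactly. As in the description of the Bartels--Stewart algorithm as a direct method, the eigenvalue computation is listed separately.

\begin{theorem}[Direct solution at nearly cubic cost]\label{thm:main}
Suppose that \eqref{eq:tds} satisfies the Lyapunov condition, and let $W=W^T$ and $t\in[0,\tau]$. A deterministic algorithm computes the exact values $U(t+j\tau)$, $-m\le j<m$, of the solution of \eqref{eq:dlyap} using
\begin{itemize}
\item the zeros of one real polynomial of degree $mn^2$,
\item at most $mn^2$ square roots and $2mn^2$ scalar exponentials, and
\item $\Ot(m^2n^3)$ arithmetic operations and comparisons, including those that form the polynomial.
\end{itemize}
The constants in this bound are absolute.
\end{theorem}
\begin{proof}
Take $E(s)=e^{\tau s}$ and $\chi(s)=e^{ts}$. The procedure is correct by Theorems~\ref{thm:known} and~\ref{thm:formula}. By \eqref{eq:rho}, the zeros of $r$ are the square roots $\pm s_k$ of the zeros of $\rho$. Sorting them reveals their multiplicities. The Taylor coefficients of $E$ and $\chi$ at $\pm s_k$ follow from $e^{\tau s_k}$ and $e^{ts_k}$, with $O(1)$ operations for each coefficient. Hermite interpolation, which is Chinese remaindering, then completes Step~\ref{step:exp} in $\Ot(mn^2)$ operations. Lemmas~\ref{lem:scalar} and~\ref{lem:matrix} bound the other steps.
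\end{proof}

Implementations of the standard method usually replace $\exp(\tau\cA)$ by a scaling and squaring approximation. If we do the same, the algorithm becomes entirely rational.

\begin{corollary}\label{cor:rational}
Let $0<\varepsilon<1$, $q=\lceil\log_2(8/\varepsilon)\rceil$, $\kappa=\lceil\log_2(1+4\tau\gamma)\rceil$ and
\[
E(s)=\Bigl(\sum_{k=0}^q\frac{(2^{-\kappa}\tau s)^k}{k!}\Bigr)^{2^\kappa}.
\]
Then $E(\cA)=\exp(\tau(\cA+\Delta))$ with $\|\Delta\|\le\varepsilon\|\cA\|$. If \eqref{eq:bvp} is nonsingular for this $E$, its solution can be computed with
\[
\Ot(m^2n^3)+\Ot(mn^2)\,\log\frac{2+\tau\gamma}{\varepsilon}
\]
arithmetic operations and comparisons. Under the Lyapunov condition, the system is nonsingular for all sufficiently small $\varepsilon$, and $Y_j\to U(j\tau)$ as $\varepsilon\to0$.
\end{corollary}
\begin{proof}
By \eqref{eq:A}, $\|\cA\|\le2\gamma$, so $\|2^{-\kappa}\tau\cA\|\le1/2$. Under this condition, the backward error bound of \cite[Appendix~A]{MVL03} gives the representation of $E(\cA)$ with $\|\Delta\|\le2^{3-q}\|\cA\|/(q+1)!$. We take $\chi=1$ and compute $E\bmod r$ with $q+\kappa$ multiplications modulo $r$. The cost follows from Lemmas~\ref{lem:scalar} and~\ref{lem:matrix}. The last claim follows from Theorem~\ref{thm:known} by continuity.
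\end{proof}

Here $\varepsilon$ measures the error in the exponential. As in the standard method, the resulting error in $U$ also depends on the conditioning of the problem.

\subsection{A small example}
Take $n=m=1$, $A_0=A_1=-1$ and $W=1$. Then $f=s+1+z^{-1}$, $g=s-1-z$, $B=1$, and
\[
S=\begin{bmatrix}s-1&-1\\1&s+1\end{bmatrix},\qquad r=s^2,\qquad\zeta=1+\tau s.
\]
The zero of $r$ is double, so the expansion over simple zeros does not apply. Since $Q_\zeta=-2+(1-\tau)s$, we can satisfy \eqref{eq:bezout} with $\psi=0$ and $\phi=\frac12+\frac{1-\tau}4s$. This gives $y_0=(s-1)\phi/s^2$ and
\[
U(t)=\Res(e^{ts}y_0)=\frac{1+\tau}4-\frac t2,\qquad0\le t\le\tau.
\]
Indeed, $U'(t)=-U(t)-U(\tau-t)$ and $2U(0)+2U(\tau)=1$, as \eqref{eq:dlyap} requires.

\section{Smaller eigenvalue problems do not suffice}\label{sec:lower}
For one delay, Theorem~\ref{thm:main} uses a polynomial of degree $n^2$, whereas the Bartels--Stewart algorithm needs only degree $n$. We now show that this difference lies in the problem itself. Throughout the section, $m=1$ and $W=I$. We regard $U$ as a function of the $p=2n^2+1$ real inputs $\xi=(A_0,A_1,\tau)$. Let $\Omega\subset\RR^p$ be an open ball on which $\tau>0$ and the Lyapunov condition holds. All fields below consist of quotients of complex-valued real-analytic functions on $\Omega$.

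\begin{definition}[Spectral formula]\label{def:formula}
A function $u$ has a \emph{spectral formula of order $d$} on $\Omega$ if there are analytic functions $x_1,\dots,x_\ell$ with the following properties. With $K_i=\CC(\xi,x_1,\dots,x_i)$, we have $u\in K_\ell$, and for each $i$ one of these holds:
\begin{enumerate}
\item[(a)] $x_i$ is algebraic of degree at most $d$ over $K_{i-1}$;
\item[(b)] $x_i=e^\theta$ for an analytic function $\theta\in K_{i-1}$;
\item[(c)] $x_i=\theta$, where $e^\theta\in K_{i-1}$.
\end{enumerate}
\end{definition}

This model allows any finite number of arithmetic operations, and hence linear systems of any size. On a suitable smaller ball, it contains Schur, generalized Schur and singular value decompositions and exponentials of previously computed matrices of order at most $d$, for $d\ge2$. Complex conjugation causes no difficulty, since the inputs are real and the conjugate of a step is a step of the same type. The ball may be arbitrarily small, so finitely many branches on the signs of computed quantities are covered as well.

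\begin{theorem}[Necessity of degree $n^2$]\label{thm:lower}
Let $m=1$, $W=I$ and $n\ge5$. Neither $\tr U(0)$ nor $\tr U(\tau/2)$ has a spectral formula of order less than $n^2$ on any such ball $\Omega$.
\end{theorem}

For a stable system, $\tr U(0)$ is the squared $\mathcal H_2$-norm with identity input and output matrices \cite{JVM11}. The matrix $U(\tau/2)$ is the unknown used in \cite{JP19}. The proof relies on the following form of Ax's theorem.

\begin{theorem}[{\cite[Theorem~3]{Ax71}}]\label{thm:ax}
Let $\theta_1,\dots,\theta_k$ be analytic functions on $\Omega$ that are linearly independent over $\QQ$ modulo constants. Then
\[
\trdeg_\CC\CC(\theta_1,\dots,\theta_k,e^{\theta_1},\dots,e^{\theta_k})\ge k+\operatorname{rank}(\partial\theta_i/\partial\xi_j).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $N=n^2$. Let $u$ be one of the two traces, and suppose that it has a formula of order $d<N$. We may assume that the first $p$ steps adjoin $e^{\xi_1},\dots,e^{\xi_p}$, which are algebraically independent over $K_0$.

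Lemma~\ref{lem:galois} in the appendix shows that $r=\det(sI-\cA)$ has simple zeros for generic data. After shrinking $\Omega$, these are distinct analytic functions $\pm s_1,\dots,\pm s_N$ that do not depend on $\tau$. Let
\[
L_i=K_i(s_1,\dots,s_N),\qquad\mathcal G_i=\Gal(L_i/K_i).
\]
By the same lemma, $\mathcal G_0$ consists of all signed permutations of the $s_k$.

Let $\Gamma\subset\mathcal G_0$ consist of the even permutations with an even number of sign changes. This group is perfect. Indeed, the alternating group is perfect, and each change of two signs is the commutator of another such change and a $3$-cycle. Moreover, $\Gamma$ has no proper subgroup of index less than $N$. The action on the cosets of such a subgroup would have a nontrivial perfect image of order at most $(N-1)!$. A simple quotient of this image is nonabelian, so the sign changes act trivially in it and it must be the alternating group on $N$ letters. But $N!/2>(N-1)!$.

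\emph{Step 1: a consequence of Ax's theorem.} Fix $i\ge p$. Let $\theta_1,\dots,\theta_k$ be the functions $\theta$ from those steps of type (b) or (c), up to step $i$, that increase the transcendence degree. Then $\trdeg_\CC K_i=p+k$, and the list includes $\xi_1,\dots,\xi_p$. These functions are independent over $\QQ$ modulo constants. Otherwise the last $\theta$ in a relation, and its exponential, would both be algebraic over the preceding field. Put
\[
\Theta_i=\CC+\QQ\theta_1+\dots+\QQ\theta_k\subset K_i.
\]
Suppose that analytic functions $\eta_1,\dots,\eta_q$ are independent over $\QQ$ modulo $\Theta_i$. Theorem~\ref{thm:ax}, applied to the $\theta$'s and $\eta$'s together, gives a transcendence degree of at least $k+q+p$. Hence
\begin{equation}\label{eq:ax}
\trdeg_{K_i}K_i(\eta_1,\dots,\eta_q,e^{\eta_1},\dots,e^{\eta_q})\ge q.
\end{equation}

\emph{Step 2: $\Gamma\subset\mathcal G_i$ for every $i$.} We use induction and the identification
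\[
\mathcal G_i=\Gal(L_{i-1}/(L_{i-1}\cap K_i))\subset\mathcal G_{i-1}.
\]
If $x_i$ is transcendental over $K_{i-1}$, then $\mathcal G_i=\mathcal G_{i-1}$. In a step of type (a), the index of $\mathcal G_i$ in $\mathcal G_{i-1}$ is at most $d$. Then $\Gamma\cap\mathcal G_i$ has index less than $N$ in $\Gamma$, so it equals $\Gamma$.

There remains an algebraic step of type (b) or (c), for which necessarily $i>p$. By \eqref{eq:ax} for $K_{i-1}$ with $q=1$, its function $\theta$ lies in $\Theta_{i-1}$. Thus $\theta$ and a positive power of $e^\theta$ belong to $K_{i-1}$. Since this field contains all roots of unity, $K_i/K_{i-1}$ is a cyclic extension. So $\mathcal G_i$ is normal in $\mathcal G_{i-1}$ with abelian quotient, and it contains the perfect group $\Gamma$.

\emph{Step 3: independence of the exponentials.} Suppose that $\sum_kc_ks_k\in K_\ell$ with $c_k\in\QQ$. This element is fixed by every change of two signs, so $c_js_j+c_ks_k=0$ for all $j\ne k$. Taking three indices shows that every $c_k$ vanishes. The functions $\eta_k=\tau s_k/2$ are therefore independent over $\QQ$ modulo $K_\ell$, and hence modulo $\Theta_\ell$. They are also algebraic over $K_\ell$. By \eqref{eq:ax}, the functions $e^{\eta_1},\dots,e^{\eta_N}$ are algebraically independent over $L_\ell$.

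\emph{Step 4: the contradiction.} Let $L=\CC(A_0,A_1,s_1,\dots,s_N)\subset L_\ell$. The spectral projectors of $\cA$ have entries in $L$, so $\exp(\tau\cA/2)$ has entries in $L(e^{\eta_1},\dots,e^{\eta_N})$. By Theorem~\ref{thm:known}, $u$ belongs to this field. Since also $u\in L_\ell$, algebraic independence forces $u\in L$. Thus $\partial u/\partial\tau=0$ on $\Omega$.

By Cramer's rule for \eqref{eq:bvp}, $u$ is a quotient of entire functions of $\xi$. Hence $\partial u/\partial\tau=0$ wherever the Lyapunov condition holds. However, the system with $A_0=0$, $A_1=-I$ and $0<\tau<\pi/2$ is exponentially stable, and substitution in \eqref{eq:dlyap} shows that
\[
U(t)=\frac{\cos t+\sin(\tau-t)}{2\cos\tau}\,I,\qquad0\le t\le\tau.
\]
Both traces tend to infinity as $\tau\to\pi/2$, a contradiction.
\end{proof}

\section{Concluding remarks and outlook}
In exact arithmetic and for a fixed number of commensurate delays, the delay Lyapunov equation can be solved with the operation count of the Bartels--Stewart algorithm, up to logarithmic factors and the zeros of one polynomial. The two problems differ in their spectral data. For one delay and $n\ge5$, eigenvalue problems of order $n^2$ are both sufficient and necessary for a finite formula. Theorem~\ref{thm:lower} places no restriction on convergent iterations such as that of \cite{JP19}.

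We have not implemented the algorithm, and we have not bounded its rounding errors or its bit complexity. It works with the coefficients of polynomials of high degree, so it should not be expected to be accurate in fixed precision as it stands. It also stores of order $m^2n^3$ numbers, up to logarithmic factors. A numerically stable evaluation of \eqref{eq:formula} at a similar cost is the main remaining problem.

Commensurability is used to describe all delays by the single variable $z$, and the retarded form of \eqref{eq:tds} is used to make $r$ monic. Systems with incommensurate delays and neutral systems are not covered.

\appendix
\section{Technical lemmas}
The first lemma is used in the proof of Lemma~\ref{lem:matrix}. Its proof follows the construction of Villard \cite{Vil26}, which builds on \cite{KV04}. The cyclic starting matrix, the nested projections and the Hankel solver appear there. We add a variable $z$ and truncate it separately at each level. Applying the result of \cite{Vil26} directly over $\RR[z]/(z^{dn+1})$ would cost an extra factor $n$.

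\begin{lemma}\label{lem:charpoly}
Let $H(z)$ be an $n\times n$ matrix polynomial of degree at most $d$, where $d\ge1$. A straight-line program without divisions, of length $\Ot(dn^3)$, computes all coefficients of $\det(sI-H(z))$ from those of $H$.
\end{lemma}
\begin{proof}
After padding with zeros, we may assume that $n$ is a power of two. Let $C$ be the cyclic shift, with $Ce_i=e_{i+1}$ and indices modulo $n$. Put $M=C+uH(z)$ for a new variable $u$. For $k=1,2,4,\dots,n$, let $b=n/k$ and
\[
J_k=[e_0,e_k,\dots,e_{(b-1)k}],\qquad T_i^{(k)}=J_k^TM^iJ_k .
\]
The matrix $T_i^{(k)}$ has degree at most $i$ in $u$ and at most $di$ in $z$. At level $k$ we assume that $T_i=T_i^{(k)}$ is known for $i<2k$. This holds for $k=1$, where $T_0=I$ and $T_1=M$. We work in the ring $\RR[u,z]/(u^{4k},z^{4dk})$.

The square matrices
\[
\mathcal K=[J_k,MJ_k,\dots,M^{k-1}J_k],\qquad
\mathcal O=[J_k,M^TJ_k,\dots,(M^T)^{k-1}J_k]^T
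\]
are permutation matrices at $u=0$, so they are invertible over this ring. There is therefore a unique block column $X=(X_j)_{0\le j<k}$ with
\begin{equation}\label{eq:krylov}
M^kJ_k=\sum_{j=0}^{k-1}M^jJ_kX_j .
\end{equation}
It solves $\mathcal HX=(T_{i+k})_{0\le i<k}$, where $\mathcal H=\mathcal O\mathcal K=(T_{i+j})_{0\le i,j<k}$. All the data of this system are known.

We solve a system $\mathcal HX=Z$ modulo $u^\sigma$, with $\sigma$ a power of two, by recursion. For $\sigma=1$ we apply a fixed permutation. Otherwise we find a solution $X'$ modulo $u^{\sigma/2}$. We then solve $\mathcal HX''=(Z-\mathcal HX')/u^{\sigma/2}$ modulo $u^{\sigma/2}$ and return $X'+u^{\sigma/2}X''$. A product with the block Hankel matrix $\mathcal H$ is part of a product of $b\times b$ polynomial matrices, of degree $O(k)$ in an auxiliary variable $x$. Modulo $u^\sigma$ it costs $\Ot(b^3\cdot k\cdot\sigma\cdot dk)$, by Kronecker substitution and fast polynomial multiplication. The whole recursion, with $\sigma=4k$, thus costs $\Ot(db^3k^3)=\Ot(dn^3)$.

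By \eqref{eq:krylov}, $T_{i+k}=\sum_jT_{i+j}X_j$ for all $i\ge0$. Hence
\[
\Bigl(\sum_{i\ge0}T_ix^i\Bigr)\Bigl(I-\sum_{j=0}^{k-1}X_jx^{k-j}\Bigr)
\]
is a polynomial of degree less than $k$ in $x$, which we can compute from known terms. The second factor has constant term $I$, so Newton iteration inverts it modulo $x^{4k}$ without divisions. This gives $T_i$ for $i<4k$, again at cost $\Ot(dn^3)$. By the degree bounds, the truncations in $u$ and $z$ do not affect these matrices. Since $T_i^{(2k)}$ is a submatrix of $T_i^{(k)}$, we have the data for level $2k$.

At the last level $k=n$, equation \eqref{eq:krylov} shows that $\mathcal K^{-1}M\mathcal K$ is a companion matrix. So $\det(sI-M)=s^n-\sum_jX_js^j$, and the degree bounds again show that nothing is lost by truncation. The coefficient of $s^ju^{n-j}$ in this polynomial is the coefficient of $s^j$ in $\det(sI-H(z))$. There are $1+\log_2n$ levels, which gives the stated length.
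\end{proof}

The second lemma is used in the proof of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:galois}
Let $m=1$ and $n\ge5$, and regard the entries of $A_0$ and $A_1$ as indeterminates. Then $r=\det(sI-\cA)$, the zeros $\pm s_1,\dots,\pm s_{n^2}$ of $r$ are distinct, and its Galois group $\mathcal G$ over $\CC(A_0,A_1)$ consists of all signed permutations of the $s_k$.
\end{lemma}
\begin{proof}
\emph{A commuting family.} Let $a_1,\dots,a_n,b_1,\dots,b_n$ be indeterminates. Specialize $A_0$ to the companion matrix of $\prod_i(x-a_i)$. Specialize $A_1$ to $c(A_0)$, where $c$ is the polynomial of degree less than $n$ with $c(a_i)=b_i$. The entries of both matrices lie in the subfield $\Bbbk\subset\CC(a,b)$ fixed by simultaneous permutations of the $a_i$ and the $b_i$. The two matrices are simultaneously diagonalizable, and multiplicativity of the resultant gives
\[
r(s)=\prod_{i,j=1}^n\bigl((s+a_i)(s-a_j)+b_ib_j\bigr).
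\]
The zeros form $n^2$ opposite pairs, which we label by $(i,j)$:
\[
\pm\tfrac12\bigl(a_j-a_i+\sqrt{d_{ij}}\bigr),\qquad d_{ij}=d_{ji}=(a_i+a_j)^2-4b_ib_j .
\]
Here the same square root is used for $d_{ij}$ and $d_{ji}$. The polynomials $d_{ij}$ with $i\le j$ are nonconstant, squarefree and pairwise coprime. So the $2n^2$ zeros are distinct, and the sign of each square root can be changed separately by an automorphism over $\CC(a,b)$. In particular, the generic $r$ is squarefree and $r(0)\ne0$.

The Galois group of a squarefree specialization embeds in the generic Galois group, with the zeros matched by a ring homomorphism \cite[Chapter~VII, \S2]{Lan02}. This matching respects opposite pairs. Applying it over $\Bbbk$, we find that $\mathcal G$ contains
\begin{enumerate}
\item[(i)] a change of sign of a single pair, from $\sqrt{d_{ii}}$;
\item[(ii)] for each $i\ne j$, an element that acts on the labels as the transposition of $(i,j)$ and $(j,i)$, from $\sqrt{d_{ij}}$;
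\item[(iii)] for each permutation $\pi$ of $\{1,\dots,n\}$, an element that acts on the labels by $(i,j)\mapsto(\pi(i),\pi(j))$.
\end{enumerate}

If $A_1$ is invertible, then $Q$ has degree exactly $n$ in $z$ and $P(s,0)\ne0$. Every zero of $r$ then comes from a common zero of $P$ and $Q$ with $z\ne0$. By Lemma~\ref{lem:coprime}, the $2n^2$ distinct zeros of the generic $r$ are eigenvalues of $\cA$. Hence $r=\det(sI-\cA)$.

\emph{Irreducibility.} Consider the set $\mathcal X$ of complex tuples $(A_0,A_1,s,z,u,v)$, with nonzero scalars $s,z$ and nonzero vectors $u,v$, such that
\[
\begin{bmatrix}A_0&A_1\end{bmatrix}\begin{bmatrix}u\\z^{-1}u\end{bmatrix}=su,\qquad
\begin{bmatrix}A_0&A_1\end{bmatrix}\begin{bmatrix}v\\zv\end{bmatrix}=-sv .
\]
The two stacked vectors are linearly independent, since otherwise $sv=-sv$. Conversely, whenever they are independent, these equations impose $2n$ independent affine conditions on $(A_0,A_1)$. So $\mathcal X$ is an affine bundle over an irreducible base, and is itself irreducible. Its projection to the coordinates $(A_0,A_1,s)$ lies in the hypersurface $r=0$ and contains all points of it with $s\det A_1\ne0$. These points are dense in the hypersurface, because $r$ is monic in $s$ and is not divisible by $s$. The hypersurface is thus irreducible. Since $r$ is squarefree, it is irreducible, and $\mathcal G$ is transitive.

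\emph{The action on the labels.} Call two labels equivalent if they are equal or if some element of $\mathcal G$ acts on the labels as their transposition. This is a $\mathcal G$-invariant equivalence relation. By transitivity, its classes have a common size that divides $n^2$. By (ii) and (iii), it induces a permutation-invariant equivalence relation on the two-element subsets $\{i,j\}$. For $n\ge5$ the symmetric group acts primitively on these subsets. Thus either no two of them are equivalent or all of them are.

Suppose that no two are equivalent. Since $\binom n2>n$, the class of some off-diagonal label contains no diagonal label, so all classes have size two. The diagonal labels are then paired with each other in a way that is invariant under all permutations. This is impossible for $n\ge3$.

All $n^2-n$ off-diagonal labels are therefore equivalent. As $n^2-n>n^2/2$, there is only one class, and $\mathcal G$ induces every permutation of the labels. The conjugates of the element in (i) generate all changes of sign, which completes the proof.
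\end{proof}

\end{document}
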